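# Generalized Smooth Stochastic Variational Inequalities: Optimal Mean-Square, High-Probability and Almost Sure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic variational inequalities whose operator is $\alpha$-symmetric and $p$-quasi sharp. Vankov, Nedić and Sankar stated mean-square rates for this class when $\alpha\le 1/2$, $p\ge2$ and the variance is bounded, and asked about $\alpha>1/2$. We obtain rates for every $\alpha\in(0,1]$ and $p>0$, assuming only a locally bounded noise moment of order $\nu\in(1,2]$. Let $p>1$ and $\rho=\nu(p-1)/(\nu-1)$. With $n$ samples, a restarted clipped Korpelevich method attains mean-square distance $O(n^{-2/\rho})$ to the solution set. With another choice of confidence levels, the distance is almost surely $O((\log\log n/n)^{1/\rho})$. The first rate is optimal for all $p>1$, and the second for all $p\ge2$. The leading term of our high-probability bound is also optimal, and it does not involve $L_0$, $L_1$ or the initial distance. We also show that the two earlier clipped methods have no polynomial mean-square rate under bounded variance alone.

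## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F(u)=\mathbb E[\Phi(u,\xi)]$ be an operator observed through samples. The stochastic variational inequality (SVI) asks for a point of
$$U^*=\{u^*\in U:\ \langle F(u^*),u-u^*\rangle\ge0\ \text{ for all }u\in U\}.$$
Stochastic minimization, min-max problems and games with noisy payoffs all have this form.

Most analyses of SVIs require $F$ to be Lipschitz, which excludes even the gradient of a quartic. Zhang et al. (2020) allowed the local Lipschitz constant to grow like $L_0+L_1\|F\|$. Chen et al. (2023) introduced the $\alpha$-symmetric class, in which it grows like $L_0+L_1\|F\|^\alpha$. Safe stepsizes then depend on the size of the operator, which is itself observed with noise. We ask whether this raises the statistical cost of solving a quasi sharp SVI, and we show that it does not.

### 1.1 Related work

**Generalized Smooth SVIs.** The closest work is Vankov et al. (2025). Under $p$-quasi sharpness and bounded variance, they prove almost sure (*a.s.*) convergence of clipped projection and Korpelevich methods, without a rate. For $\alpha\le1/2$ they state the mean-square rates $O(n^{-1})$ when $p=2$ and $O(n^{-2(1-q)/p})$, $q\in(1/2,1)$, when $p\ge2$. We use their idea of computing the stepsize from one sample and the direction from another. Chu et al. (2026) treat finite sums by variance reduction, with expected rates under extra uniform conditions on the iterates and stepsizes. Tyurin et al. (2026) bound a residual with high probability for monotone operators with $\alpha=1$.

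**Exact Operator Values.** Deterministic methods are analyzed by Vankov et al. (2024), Choudhury and Loizou (2025), and Greenberg and Loizou (2026). Rudomanov et al. (2026) give nearly matching bounds for monotone operators with $\alpha=1$. Our stepsize has the form used by Choudhury and Loizou. Like them, we use the length of the extrapolation step to avoid exponential factors when there are no constraints.

**Heavy Tails and Restarts.** Gorbunov et al. (2022) and Sadiev et al. (2023) prove high-probability bounds for clipped extragradient methods on Lipschitz problems with $p=2$. Logarithmic factors in the accuracy and confidence multiply both terms of their bounds. In convex minimization with $\nu=2$, the exponent $1/(p-1)$ appears in Juditsky and Nesterov (2014) and Ramdas and Singh (2013). We borrow three tools from minimization:

- restarts on shrinking balls (Juditsky and Nesterov, 2014; Ghadimi and Lan, 2013);
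- truncation of outliers (Nazin et al., 2019);
- exponential supermartingales in place of union bounds over iterations (Nguyen et al., 2023).

**Contributions.** Table 1 lists the rates.

- We prove mean-square and high-probability bounds for all $\alpha\in(0,1]$, $p>0$ and $\nu\in(1,2]$ (Theorem 4.2). This answers the question about $\alpha>1/2$. For $\nu=2$ and $p>2$, the exponent improves from less than $1/p$ to $1/(p-1)$.
- We separate noise from smoothness. The constants $L_0,L_1$ enter only an additive term that depends on neither the noise nor the confidence level. This also sharpens the bounds cited above for Lipschitz operators.
- We give an *a.s.* rate (Theorem 4.4), and a version of the method that needs no parameter except $\nu$ (Corollary 4.3).
- We prove matching lower bounds for arbitrary algorithms, including the iterated logarithm (Theorem 5.1).
- We show that the mean-square bounds of Vankov et al. (2025) fail under their stated assumptions, so their methods have to be modified (Proposition 3.1).

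| Criterion | Stated by Vankov et al. (2025), $\nu=2$ | This paper | Matching lower bound |
|---|---|---|---|
| $\mathbb E\,\mathrm{dist}^2$, $p=2$ | $n^{-1}$, $\alpha\le\frac12$ | $n^{-2/\rho}$ | yes |
| $\mathbb E\,\mathrm{dist}^2$, $p>2$ | $n^{-2(1-q)/p}$, $\alpha\le\frac12$ | $n^{-2/\rho}$ | yes |
| $\mathbb E\,\mathrm{dist}^2$, $1<p<2$ | none | $n^{-2/\rho}$ | yes |
| $\mathbb E\,\mathrm{dist}^2$, $p\le1$ | none | $\exp(-\Omega(n^{1/3}))$ | not claimed |
| $\mathrm{dist}$ with probability $1-\delta$, $p>1$ | none | $(\log(1/\delta)/n)^{1/\rho}$ | yes |
| $\mathrm{dist}$ *a.s.*, $p>1$ | $o(1)$ | $(\log\log n/n)^{1/\rho}$ | for $p\ge2$ |

*Table 1: Orders of the distance to $U^*$ for a large number $n$ of samples, with $\rho=\nu(p-1)/(\nu-1)$. Our rates hold for all $\alpha\in(0,1]$.*

Section 2 states the assumptions, and Section 3 examines the earlier methods. Section 4 presents the new method and its rates, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendices.

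## 2 Preliminaries

We write $P_U$ for the Euclidean projection and $B(x,r)$ for the closed ball. Positive constants $c,C$ depend only on $p,\alpha,\nu$ and may change from line to line. Constants in $O(\cdot)$ may depend on the problem.

**Assumption 2.1.** The operator $F:U\to\mathbb R^m$ is continuous and $\alpha$-symmetric. That is, there are $\alpha\in(0,1]$ and $L_0,L_1>0$ with
$$\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\Big)\|u-v\|\qquad\text{for all }u,v\in U.$$

**Assumption 2.2.** The set $U$ is closed and convex, $U^*$ is nonempty, and the initial point $x_0\in U$ satisfies $\mathrm{dist}(x_0,U^*)\le R$.

The next condition comes from Vankov et al. (2023). It implies neither monotonicity nor uniqueness of the solution.

**Assumption 2.3.** There are $p,\mu>0$ such that $\langle F(u),u-u^*\rangle\ge\mu\,\mathrm{dist}^p(u,U^*)$ for all $u\in U$ and $u^*\in U^*$.

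Set $B_0=B(x_0,4R)$. Every oracle call uses a fresh independent sample.

**Assumption 2.4.** There are $\nu\in(1,2]$ and $\sigma>0$ such that, for all $u\in U\cap B_0$,
$$\mathbb E[\Phi(u,\xi)]=F(u),\qquad \mathbb E\|\Phi(u,\xi)-F(u)\|^\nu\le\sigma^\nu .$$

This allows infinite variance, and arbitrary growth of the noise outside $B_0$.

Let $G$ bound $\|F\|$ on $U^*\cap B_0$. A finite $G$ exists by continuity. Define
$$\ell(r)=\begin{cases}L_0,&U=\mathbb R^m,\\ L_0+L_1G^\alpha+L_1(L_1r)^{\alpha/(1-\alpha)},&U\ne\mathbb R^m,\ \alpha<1,\\ (L_0+L_1G)e^{3L_1r},&U\ne\mathbb R^m,\ \alpha=1.\end{cases}$$
The cost of halving a distance $r$ will have a smoothness part and a noise part:
$$\kappa(r)=\frac{\ell(r)}{\mu r^{p-2}}+\left(\frac{L_1r}{(\mu r^{p-1})^{1-\alpha}}\right)^{\frac2{2-\alpha}},\qquad N_\sigma(r)=\left(\frac{\sigma}{\mu r^{p-1}}\right)^{\frac\nu{\nu-1}}.\tag{1}$$
For a fixed problem, $\kappa(r)=O(r^{2-p})$ on $(0,R]$. The function $N_\sigma(r)$ is proportional to $r^{-\rho}$, where $\rho=\nu(p-1)/(\nu-1)$.

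## 3 Stochastic Methods with Clipped Stepsizes

Both methods of Vankov et al. (2025) can be written as
$$\gamma_k=\beta_k\min\Big\{1,\frac1{\|\Phi(h_k,\xi_k^1)\|}\Big\},\qquad h_{k+1}=P_U\big(h_k-\gamma_k\Phi(u_k,\xi_k^2)\big).\tag{2}$$
The projection method has $u_k=h_k$. The Korpelevich (1976) method has $u_k=P_U(h_k-\gamma_k\Phi(h_k,\xi_k^1))$. Put $\Gamma_k=\sum_{t=0}^k\beta_t$ and $\bar u_k=\Gamma_k^{-1}\sum_{t=0}^k\beta_tu_t$.

An outlier in the second sample can throw the iterate arbitrarily far. The clipped stepsize then makes the return slow.

**Proposition 3.1.** *Let $U=\mathbb R$, $\Phi(u,\xi)=u+\xi$ and $h_0=0$. There is a symmetric noise with $\mathbb E\xi^2\le1$ with the following property. For every bounded positive sequence $\{\beta_k\}$ there is $c'>0$ such that both methods (2) satisfy*
$$\min\{\mathbb Eh_k^2,\ \mathbb E\bar u_k^2\}\ge\frac{c'}{\log(2+\Gamma_k)}\qquad\text{for all }k\ge1.$$

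The proof is in Appendix B. Here $F(u)=u$ is Lipschitz and strongly monotone, so the example contradicts the polynomial rates in Theorems 3.4 and 4.4 of Vankov et al. (2025).

The gap is in their Appendix B.4. There $\mathbb E[\mathrm{dist}^p(u_k,U^*)\mid A_k]$ is replaced by the unconditional mean, although the event $A_k$ excludes distant iterates. The example does not conflict with their *a.s.* convergence theorems.

## 4 Restarted Stochastic Clipped Korpelevich Method

We clip the displacement as well as the stepsize. Write $\mathrm{clip}_t(v)$ for the projection of $v$ onto $B(0,t)$.

The procedure $\mathrm{Stage}(x,r,K,\lambda)$ takes a point $x\in U$, a radius $r$, a length $K$ and a confidence parameter $\lambda\ge1$. It sets
$$h_0=x,\qquad B=B(x,2r),\qquad \tau=\frac r{4000\lambda},\qquad\beta=\frac\tau\sigma\Big(\frac\lambda K\Big)^{1/\nu}.$$
At iteration $k=0,\dots,K-1$ it draws $g_k=\Phi(h_k,\xi_k^1)$ and forms
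$$\bar\gamma_k=\min\Big\{\beta,\ \frac1{8(L_0+L_1\|g_k\|^\alpha)}\Big\}.$$
If $\|P_U(h_k-\bar\gamma_kg_k)-h_k\|\le\tau$, then $\gamma_k=\bar\gamma_k$. Otherwise bisection finds $\gamma_k\in(0,\bar\gamma_k)$ for which this displacement lies in $[\tau/2,\tau]$. The search uses no samples, and for $U=\mathbb R^m$ one can take $\gamma_k=\min\{\bar\gamma_k,\tau/\|g_k\|\}$. The updates are
$$\begin{aligned}u_k&=P_U(h_k-\gamma_kg_k),\\ z_k&=P_U(h_k-\gamma_k\Phi(u_k,\xi_k^2)),\\ h_{k+1}&=P_B\big(h_k+\mathrm{clip}_{4\tau}(z_k-h_k)\big).\end{aligned}\tag{3}$$
The output is the last iterate $h_K$. Clipping moves $z_k$ toward $h_k$, and $P_B$ moves a point toward $x$. Hence every $h_k$ lies in $U\cap B$, and every query lies in $U\cap B(x,3r)$.

The full method chains stages of decreasing radius:
$$r_j=2^{-j}R,\qquad x_{j+1}=\mathrm{Stage}(x_j,r_j,K_j,\lambda_j),\qquad j=0,\dots,J-1.\tag{4}$$

### 4.1 Convergence rate

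The first result says that one stage halves the distance with high probability.

**Lemma 4.1.** *Let Assumptions 2.1–2.4 hold. Let $x\in U$ satisfy $\mathrm{dist}(x,U^*)\le r$ and $B(x,3r)\subseteq B_0$. There is $C_0=C_0(p,\alpha,\nu)$ such that, if*
$$K\ge C_0\big(\kappa(r)+\lambda N_\sigma(r)+\lambda^2\big),\tag{5}$$
*then the output of $\mathrm{Stage}(x,r,K,\lambda)$ satisfies $\mathbb P(\mathrm{dist}(h_K,U^*)>r/2)\le e^{-\lambda}$.*

The proof, in Appendix C.1, needs no lower bound on the random stepsize. When $\gamma_k$ is unusually small, either the extrapolation step is long and gives progress, or the loss can be charged to the error of the first sample. Also, the clip in (3) acts only when a sampling error is large, however large $F$ may be. For this reason $\lambda$ does not multiply $\kappa$ in (5).

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold, and let $\varepsilon\in(0,R]$ and $\delta\in(0,1/4]$. Run (4) with*
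$$J=\lceil\log_2(2R/\varepsilon)\rceil,\qquad\lambda_j=\log(1/\delta)+3(J-j),$$
*and with $K_j$ the least integer satisfying (5) for $(r_j,\lambda_j)$. Then*
$$\mathbb E[\mathrm{dist}^2(x_J,U^*)]\le\varepsilon^2\qquad\text{and}\qquad\mathbb P(\mathrm{dist}(x_J,U^*)>\varepsilon)\le\delta.$$

**Case $p>1$.** *With $T(\varepsilon)=\sum_{j<J}\kappa(r_j)$, the number of samples is at most*
$$C\left[\Big(\frac\sigma{\mu\varepsilon^{p-1}}\Big)^{\frac\nu{\nu-1}}\log\frac1\delta+T(\varepsilon)+\log\frac{2R}\varepsilon\,\log^2\frac R{\varepsilon\delta}\right].\tag{6}$$

**Case $p\le1$.** *The number of samples is $O(\log^3(R/(\varepsilon\delta)))$.*

The proof is in Appendix C.2. Let $p>1$. We have $T(\varepsilon)=O(\varepsilon^{2-p}+\log(2R/\varepsilon))$ and $\rho\ge2(p-1)$, so the first term of (6) dominates as $\varepsilon\to0$. Taking $\delta=1/4$, every sufficiently large budget $n$ gives
$$\mathbb E[\mathrm{dist}^2(x_J,U^*)]\le C\Big(\frac\sigma\mu\Big)^{\frac2{p-1}}n^{-2/\rho}.\tag{7}$$
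For $\nu=2$ the right side is $C(\sigma^2/(\mu^2n))^{1/(p-1)}$. For $\nu<2$ the mean-square bound holds even though the samples may have infinite variance.

Without constraints, $T$ has no exponential factor. For example, $U=\mathbb R^m$ and $\alpha=1$ give
$$T(\varepsilon)\le C(L_1R)^2+C\frac{L_0}\mu\cdot\begin{cases}\log(2R/\varepsilon),&p=2,\\ \varepsilon^{2-p},&p>2.\end{cases}$$

The parameters $p,\mu,G$ affect only the stage lengths. Following Juditsky and Nesterov (2014), we can remove them by using stages of equal length. Slowly growing guesses replace the other constants.

**Corollary 4.3.** *Let Assumptions 2.1–2.3 hold with $p>1$, and let Assumption 2.4 hold on all of $U$. For a budget $n$, put $t=\lceil\log n\rceil$ and $s=\log t$. Run (4) with $J=\lambda_j=t^2$ and $K_j=\lfloor n/(2t^2)\rfloor$, using the values $\alpha=1$ and $L_0=L_1=R=\sigma=s$. Then, as $n\to\infty$,*
$$\mathbb E[\mathrm{dist}^2(x_J,U^*)]=O\big((n^{-1}\log^5n)^{2/\rho}\big).$$

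The proof is in Appendix C.3.

### 4.2 Almost sure convergence

No target accuracy has to be fixed in advance. For $i=1,2,\dots$, run the method of Theorem 4.2 from $x_0$ with accuracy $\varepsilon_i=2^{-i}R$ and confidence level $\delta_i$. Let $\hat u_n$ be the output of the last run completed within $n$ samples.

**Theorem 4.4.** *Let Assumptions 2.1–2.4 hold with $p>1$. If $\delta_i=1/4$, then $\hat u_n$ satisfies (7) for all large $n$. If $\delta_i=(i+1)^{-2}$, then*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/\rho}\mathrm{dist}(\hat u_n,U^*)\le C\Big(\frac\sigma\mu\Big)^{\frac1{p-1}}\qquad\text{a.s.}$$

The proof is in Appendix C.4.

## 5 Lower Bounds

In this section an algorithm knows $U$ and all parameters. It may randomize and query adaptively, and it sees only the sampled operator values. A problem is *admissible* if it satisfies Assumptions 2.1–2.4 with the given parameters and $x_0=0$.

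For unconstrained examples we need the compatibility condition
$$6(p-1)\mu t^{p-2}\le L_0+L_1(\mu t^{p-1})^\alpha\qquad\text{for all }t>0.\tag{8}$$
Without the factor $6(p-1)$, this holds for every unconstrained problem with $p\ge2$ and $U^*\ne\mathbb R^m$. To see this, follow a normal ray from $U^*$. The norm of $F$ starts at zero and first reaches $\mu t^{p-1}$ within distance $t$. Assumption 2.1 on that segment gives the inequality.

**Theorem 5.1.**

*(a) Let $p>1$ and $G>0$. For all sufficiently small $\varepsilon$ and all $\delta\in(0,1/4]$, an algorithm with budget $n$ that guarantees $\mathbb P(\mathrm{dist}(\hat u,U^*)>\varepsilon)\le\delta$ on all admissible problems must have*
$$n\ge cN_\sigma(\varepsilon)\log(1/\delta).$$
*The guarantee $\mathbb E[\mathrm{dist}^2(\hat u,U^*)]\le\varepsilon^2$ requires $n\ge cN_\sigma(\varepsilon)$. If $p\ge2$ and (8) holds, both bounds are valid already for $U=\mathbb R$.*

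*(b) Let $p\ge2$ and let (8) hold. For every algorithm that reports a point $\hat u_n$ after each number $n$ of samples, there is an admissible problem on $U=\mathbb R$ for which*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/\rho}\mathrm{dist}(\hat u_n,U^*)\ge c\Big(\frac\sigma\mu\Big)^{\frac1{p-1}}\qquad\text{a.s.}$$

The proof is in Appendix D. It uses an oracle that is rarely informative, a device that goes back to Nemirovski and Yudin (1983). Part (b) nests infinitely many two-point tests in one operator. It is analogous to the iterated-logarithm bound of Farrell (1964) for sequential tests.

## 6 Conclusion

For quasi sharp SVIs with $p>1$, generalized smoothness affects only lower-order terms of the sample complexity. This is true for every $\alpha\in(0,1]$, with or without constraints, and under infinite variance. We determined the leading term in mean square and with high probability for $p>1$, and the optimal *a.s.* rate for $p\ge2$. We have not proved that the last two terms of (6) are necessary. We also leave open the best rate for $p\le1$ and the exact cost of unknown parameters.

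## A Technical Lemmas

The first lemma is a variant of Proposition 1 of Chen et al. (2023).

**Lemma A.1.** *Let Assumption 2.1 hold, and let $y,h\in U$ with $\|h-y\|\le t$. If $\alpha=1$, then*
$$L_0+L_1\|F(h)\|\le(L_0+L_1\|F(y)\|)e^{L_1t}.$$
*If $\alpha<1$, then*
$$L_1\|F(h)\|^\alpha\le\max\big\{L_0,\ 2L_1\|F(y)\|^\alpha,\ L_1(4L_1t)^{\alpha/(1-\alpha)}\big\}.$$

*Proof.* Let $\alpha=1$ and parametrize $[y,h]$ by length. The function $f=L_0+L_1\|F\|$ is Lipschitz there and satisfies $f'\le L_1f$ almost everywhere. Grönwall's inequality gives the claim.

Let $\alpha<1$ and $M=\max_{[y,h]}\|F\|$. If $L_1M^\alpha>L_0$, then $M\le\|F(y)\|+2L_1M^\alpha t$. Hence $M\le2\|F(y)\|$ or $M^{1-\alpha}\le4L_1t$. ∎

**Lemma A.2.** *Let Assumptions 2.1–2.3 hold. Then $U^*$ is closed and convex. If $\mathrm{dist}(x,U^*)\le r$ and $S=U^*\cap B(x,2r)$, then*
$$\mathrm{dist}(h,S)\le3\min\{r,\mathrm{dist}(h,U^*)\}\qquad\text{for all }h\in B(x,2r).$$

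*Proof.* We claim that $U^*$ equals the closed convex set $\{y\in U:\langle F(u),u-y\rangle\ge0\text{ for all }u\in U\}$. One inclusion follows from Assumption 2.3. For the other, take $u=y+t(v-y)$ with $v\in U$, divide by $t$, and let $t\downarrow0$.

Put $y_0=P_{U^*}(x)$, $y=P_{U^*}(h)$ and $d=\|h-y\|$. Then $y_0\in S$ and $\|h-y_0\|\le3r$. Let $t=d/(r+d)$. The solution $y'=(1-t)y+ty_0$ satisfies
$$\|y'-x\|\le(1-t)(2r+d)+tr=2r,$$
so $y'\in S$. Finally, $\|y'-y\|=t\|y-y_0\|\le t\|h-x\|\le2d$. ∎

The last lemma is the standard extragradient inequality.

**Lemma A.3.** *If $u=P_U(h-\gamma g)$, $z=P_U(h-\gamma g')$ and $y\in U$, then*
$$\|z-y\|^2\le\|h-y\|^2-\|u-h\|^2-2\gamma\langle g',u-y\rangle+\gamma^2\|g'-g\|^2.$$

*Proof.* The optimality conditions of the two projections give
$$\|z-y\|^2\le\|h-y\|^2-\|z-h\|^2+2\gamma\langle g',y-z\rangle,$$
$$\|z-h\|^2\ge\|z-u\|^2+\|u-h\|^2-2\gamma\langle g,z-u\rangle.$$
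Combine them and use $2\gamma\langle g-g',z-u\rangle\le\gamma^2\|g-g'\|^2+\|z-u\|^2$. ∎

## B Analysis of the Methods with Clipped Stepsizes

*Proof of Proposition 3.1.* Primed constants may depend on $\{\beta_k\}$. Take $\xi$ symmetric, with $\mathbb E\xi^2\le1$ and with density proportional to $|t|^{-3}(\log|t|)^{-2}$ for large $|t|$. Then, for $t\ge0$,
$$\mathbb E(|\xi|-t)_+^2\ge\tfrac14\mathbb E\big[\xi^2\mathbf 1\{|\xi|>2t\}\big]\ge\frac{c'}{\log(2+t)}.\tag{9}$$

Let $\bar\beta=\sup_k\beta_k$. Since $\gamma_k|h_k+\xi_k^1|\le\beta_k$, both methods satisfy $|u_k-h_k|\le\beta_k$ and
$$|h_{k+1}-h_k|\le w_k:=\beta_k(1+\bar\beta+|\xi_k^1|+|\xi_k^2|).$$
So all $h_t$ and $u_t$ with $1\le t\le k$ lie within $W=\sum_{t=1}^kw_t$ of $h_1$. The variable $W$ is independent of $(\xi_0^1,\xi_0^2)$, and $\mathbb EW\le(3+\bar\beta)\Gamma_k$.

In $\bar u_k$, the indices $t\ge1$ have total weight at least $\theta=\beta_1/(\beta_0+\beta_1)$. Also $|u_0|\le\bar\beta$. Therefore
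$$\min\{|h_k|,|\bar u_k|\}\ge\big(\theta(|h_1|-W)-\bar\beta\big)_+.$$
The event $|\xi_0^1|\le2$ has probability at least $3/4$. On it, $\gamma_0\ge\beta_0/2$ and $|h_1|\ge\frac{\beta_0}2(|\xi_0^2|-\bar\beta)$. By Jensen's inequality in $W$, both second moments are at least $c'\,\mathbb E(|\xi|-C'(1+\Gamma_k))_+^2$. Now apply (9). ∎

## C Restarted Korpelevich Method Analysis

### C.1 Proof of Lemma 4.1

Let $S=U^*\cap B$, $y_k=P_S(h_k)$ and $d_k=\|h_k-y_k\|$. Then $d_0\le r$, and $d_k\le3r$ by Lemma A.2. Define
$$e_k^1=g_k-F(h_k),\qquad e_k^2=\Phi(u_k,\xi_k^2)-F(u_k),$$
$$a_k=\beta\|e_k^1\|,\qquad b_k=\beta\|e_k^2\|,\qquad\Delta_k=\|u_k-h_k\|.$$
We have $\gamma_k\le\beta$, $\Delta_k\le\min\{\tau,\gamma_k\|g_k\|\}$ and $\|u_k-y_k\|\le4r$.

**Step 1: variation of the operator.** Let $W=\max_{w\in[h_k,u_k]}\|F(w)-F(h_k)\|$. If $g_k=0$, then $W=0$. Otherwise, Assumption 2.1 and concavity of $t^\alpha$ give
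$$\begin{aligned}W&\le\big(L_0+L_1(\|g_k\|+\|e_k^1\|+W)^\alpha\big)\Delta_k\\&\le(L_0+L_1\|g_k\|^\alpha)\Delta_k+L_1\|g_k\|^{\alpha-1}\Delta_k(\|e_k^1\|+W)\\&\le\frac{\Delta_k}{8\gamma_k}+\frac{\|e_k^1\|+W}8.\end{aligned}$$
Thus $\gamma_kW\le(\Delta_k+a_k)/7$, and
$$\gamma_k\|\Phi(u_k,\xi_k^2)-g_k\|\le\tfrac17\Delta_k+\tfrac87a_k+b_k.\tag{10}$$

**Step 2: progress for every value of the stepsize.** We claim that
$$\Delta_k^2+a_k^2+\gamma_k\mu r^p\ge c\min\{\tau^2,\ \beta\mu r^p,\ r^2/\kappa(r)\}.\tag{11}$$
This is clear if $\gamma_k=\beta$. It is also clear if $\gamma_k<\bar\gamma_k$, because then $\Delta_k\ge\tau/2$. So assume $1/\gamma_k=8(L_0+L_1\|g_k\|^\alpha)$.

If $L_1\|g_k\|^\alpha\le L_0$, then $\gamma_k\ge c/\ell(r)$. The same bound holds if $U\ne\mathbb R^m$ and $\|g_k\|\le2\|F(h_k)\|$, by Lemma A.1 with $y=y_k$ and $t=3r$. In both cases $\gamma_k\mu r^p\ge cr^2/\kappa(r)$.

In the remaining case $\gamma_k\|g_k\|^\alpha\ge1/(16L_1)$. Moreover, $\gamma_k\|g_k\|\le\max\{\Delta_k,2a_k\}$. Indeed, $\Delta_k=\gamma_k\|g_k\|$ when $U=\mathbb R^m$. When $U\ne\mathbb R^m$, we have $\|g_k\|>2\|F(h_k)\|$, which forces $\|g_k\|\le2\|e_k^1\|$. The inequality $X+Y\ge X^\theta Y^{1-\theta}$ with $\theta=\alpha/(2-\alpha)$ now gives
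$$(\gamma_k\|g_k\|)^2+\gamma_k\mu r^p\ge\big(\gamma_k\|g_k\|^\alpha(\mu r^p)^{1-\alpha}\big)^{\frac2{2-\alpha}}\ge r^2\left(\frac{(\mu r^{p-1})^{1-\alpha}}{16L_1r}\right)^{\frac2{2-\alpha}}\ge\frac{r^2}{256\,\kappa(r)}.$$
This proves (11).

**Step 3: a pathwise recursion.** Call iteration $k$ *regular* if $a_k\le\tau$ and $b_k\le\tau$. Set
$$\zeta_k=\begin{cases}-2\gamma_k\langle e_k^2,u_k-y_k\rangle+5a_k^2+3b_k^2,&k\text{ regular},\\25r\tau,&\text{otherwise}.\end{cases}$$
We show that
$$d_{k+1}^2\le d_k^2-\Pi\,\mathbf 1\{d_k\ge r/4\}+\zeta_k,\qquad\Pi=c\min\{\tau^2,\ \beta\mu r^p,\ r^2/\kappa(r)\},\tag{12}$$
for a small enough $c\le1$.

At a regular iteration, nonexpansiveness of $P_U$ and (10) give $\|z_k-u_k\|\le16\tau/7$. Hence $\|z_k-h_k\|<4\tau$ and the clip is inactive. Since $y_k\in B$, we get $d_{k+1}\le\|z_k-y_k\|$. The square of the right side of (10) is at most $\frac12\Delta_k^2+4a_k^2+3b_k^2$. Lemma A.3 and Assumption 2.3 therefore yield
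$$d_{k+1}^2\le d_k^2-\tfrac12\Delta_k^2-a_k^2-2\gamma_k\mu\,\mathrm{dist}^p(u_k,U^*)+\zeta_k.$$
If $d_k\ge r/4$, Lemma A.2 gives $\mathrm{dist}(u_k,U^*)\ge r/12-\tau\ge r/16$. So (12) follows from (11).

At any other iteration, $\|h_{k+1}-h_k\|\le4\tau$ and $d_k+d_{k+1}\le6r$. Hence $d_{k+1}^2\le d_k^2+24r\tau$. As $\Pi\le r\tau$, (12) holds here too.

**Step 4: concentration.** Let $\mathbb E_k$ denote expectation given the samples drawn before iteration $k$. Put $\pi=(\beta\sigma/\tau)^\nu=\lambda/K$. For $v\in\{a_k,b_k\}$, Assumption 2.4 gives $\mathbb E_k(v/\tau)^\nu\le\pi$. Consequently
$$\mathbb E_k\mathbf 1\{v>\tau\}\le\pi,\qquad\mathbb E_k[v\mathbf 1\{v>\tau\}]\le\tau\pi,\qquad\mathbb E_k[v^2\mathbf 1\{v\le\tau\}]\le\tau^2\pi.\tag{13}$$
The quantities $\gamma_k,u_k,y_k,a_k$ are determined before $\xi_k^2$ is drawn, and $e_k^2$ has conditional mean zero. Thus
$$\big|\mathbb E_k[2\gamma_k\langle e_k^2,u_k-y_k\rangle\mathbf 1\{k\text{ regular}\}]\big|\le8r\,\mathbb E_k[b_k\mathbf 1\{b_k>\tau\}]\le8r\tau\pi.$$
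Adding the quadratic terms and the irregular case gives $|\mathbb E_k\zeta_k|\le(8+8+50)r\tau\pi$. At a regular iteration we also have $|\zeta_k|\le11r(a_k+b_k)$. By (13), the variable $X_k=\zeta_k/(25r\tau)$ therefore satisfies
$$|X_k|\le1,\qquad|\mathbb E_kX_k|\le3\pi,\qquad\mathbb E_kX_k^2\le3\pi.$$

Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb E_ke^{\pm X_k}\le e^{6\pi}$. Put $M_k=\sum_{i<k}X_i$. Both sequences $\exp(\pm M_k-6\pi k)$ are nonnegative supermartingales starting at $1$. Their maximal inequality and $\pi K=\lambda$ give
$$\mathbb P\Big(\max_{k\le K}|M_k|\ge8\lambda\Big)\le2e^{-2\lambda}\le e^{-\lambda}.$$
Outside this event, every sum of consecutive $\zeta_k$ is at most $400\lambda r\tau=r^2/10$.

**Step 5: conclusion.** We have
$$K\tau^2=\frac{Kr^2}{(4000\lambda)^2},\qquad K\beta\mu r^p=\frac{r^2}{4000}\Big(\frac K{\lambda N_\sigma(r)}\Big)^{1-1/\nu}.$$
So (5) implies $K\Pi\ge r^2$ when $C_0$ is large enough.

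Work outside the event of Step 4. If $d_k\ge r/4$ for all $k<K$, summing (12) gives $d_K^2\le r^2-K\Pi+r^2/10\le r^2/10$. Otherwise, summing from an index with $d_k<r/4$ gives $d_K^2\le r^2/16+r^2/10$. In both cases $\mathrm{dist}(h_K,U^*)\le d_K\le r/2$. ∎

### C.2 Proof of Theorem 4.2

On every sample path $\|x_{j+1}-x_j\|\le2r_j$. Hence
$$\|x_j-x_0\|\le4R-4r_j,\qquad\|x_J-x_j\|\le4r_j.\tag{14}$$
In particular, $B(x_j,3r_j)\subseteq B_0$.

Say that stage $j$ *fails* if $\mathrm{dist}(x_{j+1},U^*)>r_{j+1}$. Apply Lemma 4.1 conditionally on the earlier stages. The first failure occurs at stage $j$ with probability at most $e^{-\lambda_j}\le\delta\,20^{-(J-j)}$. In that event, (14) gives $\mathrm{dist}(x_J,U^*)\le5r_j=5\cdot2^{J-j}r_J$. If no stage fails, the distance is at most $r_J\le\varepsilon/2$. Therefore
$$\mathbb P(\mathrm{dist}(x_J,U^*)>\varepsilon)\le\frac\delta{19},\qquad\mathbb E[\mathrm{dist}^2(x_J,U^*)]\le r_J^2\Big(1+25\delta\sum_{i\ge1}5^{-i}\Big)\le\varepsilon^2.$$

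The number of samples is
$$2\sum_{j<J}K_j\le C\Big(T(\varepsilon)+\sum_{j<J}\lambda_jN_\sigma(r_j)+J\lambda_0^2\Big).$$

**Case $p>1$.** Here $\rho>0$ and $r_J>\varepsilon/4$, so
$$\sum_{j<J}\lambda_jN_\sigma(r_j)\le N_\sigma(r_J)\sum_{i\ge1}\Big(\log\frac1\delta+3i\Big)2^{-i\rho}\le CN_\sigma(\varepsilon)\log\frac1\delta.$$
This gives (6).

**Case $p\le1$.** Both $\kappa$ and $N_\sigma$ are bounded on $(0,R]$, so the total is $O(J\lambda_0^2)$. ∎

### C.3 Proof of Corollary 4.3

The method uses at most $n$ samples. Since $\|F\|^\alpha\le1+\|F\|$, the guessed parameters satisfy Assumptions 2.1, 2.2 and 2.4 for large $n$. Lemma A.1 allows $G=(1+\|F(x_0)\|)e^{4s^2}=n^{o(1)}$. With these parameters, $\kappa(r)\le n^{o(1)}(1+r^{2-p})$ uniformly for $r\le s$.

Put $\varepsilon=(t^5/n)^{1/\rho}$ and let $\varepsilon\le r\le s$. Because $(p-2)/\rho<1/2$, we have $\kappa(r)\le n^{1/2+o(1)}$. Also
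$$\lambda_jN_\sigma(r)\le(s/\mu)^{\nu/(\nu-1)}\,n/t^3=o(n/t^2).$$
Thus, for large $n$, (5) holds at every stage with $r_j\ge\varepsilon$, and $r_J<\varepsilon$.

With probability at least $1-t^2e^{-t^2}$, none of these stages fails. Then (14), applied at the first $j$ with $r_j<\varepsilon$, gives $\mathrm{dist}(x_J,U^*)\le5\varepsilon$. The distance is always at most $5s$, and $s^2t^2e^{-t^2}=o(\varepsilon^2)$. ∎

### C.4 Proof of Theorem 4.4

The run lengths are deterministic. Let $i$ be the last run completed within $n$ samples. For either choice of $\delta_i$, the first term of (6) eventually dominates, and it grows geometrically with the run index. Summing over the runs up to $i+1$ gives, for large $n$,
$$cN_\sigma(\varepsilon_i)\le n\le CN_\sigma(\varepsilon_i)\log(1/\delta_i).$$
The upper bound means that
$$\varepsilon_i\le C(\sigma/\mu)^{1/(p-1)}\big(\log(1/\delta_i)/n\big)^{1/\rho}.$$
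For $\delta_i=1/4$, this and Theorem 4.2 give (7).

Now let $\delta_i=(i+1)^{-2}$. The lower bound on $n$ gives $i=O(\log n)$, so $\log(1/\delta_i)\le3\log\log n$ for large $n$. By the Borel–Cantelli lemma, almost surely all but finitely many runs end within $\varepsilon_i$ of $U^*$. ∎

## D Proof of Theorem 5.1

**The oracle.** For a scalar operator $F$, let $\xi$ be uniform on $(0,1)$ and put
$$\pi(u)=\min\Big\{1,\Big(\frac{2|F(u)|}\sigma\Big)^{\frac\nu{\nu-1}}\Big\},\qquad\Phi(u,\xi)=\frac{F(u)}{\pi(u)}\mathbf 1\{\xi\le\pi(u)\},$$
with $\Phi=0$ where $F=0$. This oracle is unbiased, and it is exact when $\pi(u)\in\{0,1\}$. Otherwise $\mathbb E|\Phi|^\nu=(\sigma/2)^\nu$ and $|F|\le\sigma/2$. So Assumption 2.4 holds by Minkowski's inequality.

Set $\bar\pi(r)=2^{p\nu/(\nu-1)}/N_\sigma(r)$. Then
$$|F(u)|\le\mu(2r)^{p-1}\ \text{ and }\ \xi>\bar\pi(r)\quad\Longrightarrow\quad\Phi(u,\xi)=0.\tag{15}$$

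**The unconstrained operators.** Let $p\ge2$. Fix $s_0\in(0,R]$ and signs $\omega_0,\omega_1,\ldots\in\{\pm1\}$. Define
$$s_i=4^{-i}s_0,\qquad m_0=0,\qquad m_{i+1}=m_i+\omega_is_i/2,\qquad I_i=[m_i-s_i,m_i+s_i].$$
The intervals are nested and shrink to a point $u^*$, which satisfies $\omega_i(u^*-m_i)\ge s_i/4$.

Let $w(u)=u$ outside $I_0$, $w(m_i\pm s_i)=\pm s_i$ and $w(u^*)=0$. Interpolate linearly on the two components of each $I_i\setminus I_{i+1}$. Then $w$ is continuous, with slopes in $\{3/5,1,3\}$. Put
$$F_\omega(u)=\mu|2w(u)|^{p-1}\operatorname{sign}w(u).$$
The only solution is $u^*$, and Assumption 2.3 holds because $|2w(u)|\ge|u-u^*|$. By (8), almost everywhere,
$$|F_\omega'|\le6(p-1)\mu|2w|^{p-2}\le L_0+L_1|F_\omega|^\alpha.$$
Since $F_\omega$ is locally Lipschitz, integration gives Assumption 2.1.

On $I_i$ we have $|F_\omega|\le\mu(2s_i)^{p-1}$. The interval $I_i$, and the values of $F_\omega$ outside it, depend only on $\omega_0,\dots,\omega_{i-1}$.

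**Part (a).** Let $r=8\varepsilon$. Take $\varepsilon$ so small that $r\le R$, $\mu(2r)^{p-1}\le G$ and $\bar\pi(r)\le1/2$. We use one of two pairs of admissible problems.

- For any $p>1$, take $U=[-r,r]$ and the constant operators $\mp\mu(2r)^{p-1}$. Their solutions are $\pm r$. Assumption 2.3 holds because $(2r)^{p-1}d\ge d^p$ for $0\le d\le2r$.
- For $p\ge2$ under (8), take $U=\mathbb R$ and two operators $F_\omega$ with $s_0=r$ and opposite signs $\omega_0$.

In each pair the solutions are at least $4\varepsilon$ apart. Run the algorithm on both problems with the same samples and the same internal randomness. If $\xi_1,\dots,\xi_n>\bar\pi(r)$, the two runs coincide by (15). Their common output is then more than $\varepsilon$ away from one of the solutions. Hence
$$2\delta\ge(1-\bar\pi(r))^n\ge e^{-2n\bar\pi(r)}.$$
For $\delta\le1/4$ this gives $n\ge\log(1/\delta)/(4\bar\pi(r))\ge cN_\sigma(\varepsilon)\log(1/\delta)$. The mean-square claim follows from Markov's inequality, with accuracy $2\varepsilon$ and $\delta=1/4$.

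**Part (b).** Take $s_0=R$ and independent uniform signs. For large $k$, put
$$\pi_k=\bar\pi(s_{k^2}),\qquad n_k=\Big\lfloor\frac{\log k}{2\pi_k}\Big\rfloor.$$
The events $\{\xi_t>\pi_k\text{ for all }n_{k-1}<t\le n_k\}$ are independent and have probability at least $e^{-2\pi_kn_k}\ge1/k$. So infinitely many of them occur almost surely. Moreover,
$$\mathbb P\Big(\min_{t\le n_{k-1}}\xi_t\le\pi_k\Big)\le n_{k-1}\pi_k\le4^{-\rho(2k-1)}\log k,$$
which is summable. Therefore the set $\mathcal K=\{k:\min_{t\le n_k}\xi_t>\pi_k\}$ is almost surely infinite.

Condition on all the samples and on the internal randomness of the algorithm. This fixes $\mathcal K$ and leaves the signs independent. Let $k\in\mathcal K$ and $i=k^2$. By (15), each of the first $n_k$ queries that falls in $I_i$ returns zero. Thus $\hat u_{n_k}$ is a function of $\omega_0,\dots,\omega_{i-1}$.

The event $\{\omega_i(\hat u_{n_k}-m_i)\le0\}$ is determined by $\omega_0,\dots,\omega_i$, and it has probability at least $1/2$ given the earlier signs. Hence, almost surely, it occurs for infinitely many $k\in\mathcal K$. On this event $|\hat u_{n_k}-u^*|\ge s_{k^2}/4$. By Fubini's theorem, there is a fixed sign sequence for which this inequality holds infinitely often with probability one.

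Finally, $n_k\ge cN_\sigma(s_{k^2})\log k$ and $\log\log n_k\sim2\log k$. So, for large $k$,
$$s_{k^2}\ge c\Big(\frac\sigma\mu\Big)^{\frac1{p-1}}\Big(\frac{\log\log n_k}{n_k}\Big)^{1/\rho},$$
which proves (b). ∎
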